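\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\Arm}{\operatorname{Arm}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\gmc}{\operatorname{gmc}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\re}{\operatorname{Re}}

\title{Equilateral random polygons in $\R^3$ with few prime summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prime decomposition of a random closed equilateral $n$-gon in $\R^3$, without excluded volume. For every nontrivial knot $K$ and every sufficiently small $\delta>0$, we prove that the probability of having at most $\delta n$ summands of type $K$ is $\exp(-\Theta(n^{1/3}))$, and that the same is true of the probability of having at most $\delta n$ prime summands altogether. We then show that for large $n$ the polygon is a prime knot with probability at least $\exp(-n^{5/6})$. Thus the exponential bound on these events, which is a theorem for self-avoiding lattice polygons and a prediction of the Poisson model of knotting, is false for equilateral random polygons. The same results hold for open equilateral walks closed by the geometric median. We show that the law of these closures approaches the standard measure in total variation, which proves the three-dimensional equilateral case of a conjecture of Cantarella, Chapman, Reiter and Shonkwiler.
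\end{abstract}

\section{Introduction}

A closed random walk with unit steps is the basic model of a ring polymer without excluded volume. Long rings are knotted, and the usual explanation is local. Every short stretch of the ring has some chance of tying a small knot, and if no other strand runs through that knot, it is a connect summand of the whole.

For self-avoiding lattice polygons this mechanism is exponentially reliable. Extending the theorem of Sumners and Whittington~\cite{SW} and Pippenger~\cite{Pip}, Soteros, Sumners and Whittington~\cite{SSW} showed that all but an exponentially small fraction of them have linearly many summands of any given type. For equilateral random polygons, Diao~\cite{Diao}, following the Gaussian case~\cite{DPS}, used local knots to prove knottedness with probability at least $1-\exp(-n^{\epsilon})$ for some $\epsilon>0$. Cantarella, Chapman, Reiter and Shonkwiler~\cite{CCRS}, partly in search of another route to Diao's theorem, constructed a map that closes an open walk by a small motion, and conjectured that it carries the statistics of open walks to those of closed ones.

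In this paper, we determine how reliable the local mechanism is for equilateral polygons, whether they are closed by conditioning or by that map. The stretched exponential turns out to be a feature of the model.

To fix notation, let $\Arm(n)=(S^2)^n$ be the space of open walks with unit edges $\hat x_1,\dots,\hat x_n$, with the product measure. Let $\Pol(n)$ be the subspace where $\sum\hat x_i=0$, and let $\PP$ be the law of an open walk conditioned to close. Almost every polygon is embedded, and its knot type factors uniquely into primes~\cite{Sch49}. We write $m$ for the number of prime summands. For a nontrivial knot $K$, we write $m_K$ for the largest number of copies of $K$ that can be split off, so $m_K\le m$.

Our first main result gives the exact order of the lower tail.

\begin{theorem}\label{thm:main}
For every nontrivial knot $K$ there are $\delta_K,c_K>0$ with the following property. For each $0<\delta\le\delta_K$ there is a constant $C_\delta$ so that, for all large $n$,
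\[
\exp\left(-C_\delta\, n^{1/3}\right)\le \PP(m\le\delta n)\le\PP(m_K\le\delta n)\le\exp\left(-c_K\, n^{1/3}\right).
\]
\end{theorem}

Our second main result says that even the complete absence of a decomposition is not exponentially rare.

\begin{theorem}\label{thm:prime}
For all large $n$,
\[
\PP(\text{the polygon is a prime knot})\ge\exp\left(-Cn^{9/11}\log n\right)\ge\exp\left(-n^{5/6}\right).
\]
The same bound holds for the probability of having no trefoil summand.
\end{theorem}

A standard heuristic treats $m_K$ as a Poisson variable with mean proportional to $n$. It fits recent simulations of \emph{self-avoiding} polygons very well~\cite{CDSSU}. For our polygons it would make all the probabilities above exponentially small, so it gives the wrong lower tail. In particular, no argument that works by finding a trefoil summand can give an exponential bound on the probability of the unknot.

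Both theorems also apply to open walks. The geometric median $\mu$ of an open walk $\pmb x$ minimizes $\sum\|\hat x_i-\mu\|$. If $\mu$ is not one of the $\hat x_i$, the \emph{geometric median closure} $\gmc(\pmb x)\in\Pol(n)$ of~\cite{CCRS} has edges $(\hat x_i-\mu)/\|\hat x_i-\mu\|$. Theorem~\ref{thm:closure} compares its law with $\PP$ closely enough to transfer our bounds, and proves the equilateral case of~\cite[Conjecture~22]{CCRS} in $\R^3$.

Here is an outline. The exponent $1/3$ is the cost of confining $n$ steps to a region of volume proportional to $n$. It is familiar from the work of van den Berg, Bolthausen and den Hollander on the Wiener sausage~\cite{BBH}, and the upper bound in Theorem~\ref{thm:main} follows from random walk methods (Section~\ref{sec:upper}).

The main work is the lower bound. A crowded polygon has few knots isolated in round balls, but a summand can be cut off by a sphere of any size and shape, and a strand through a small knot may be removable by a long isotopy. We need to rule out all such spheres. We first arrange the polygon as many independent strings inside a knotted solid torus, so that every summand but one lies on a single string and avoids the others (Section~\ref{sec:torus}). Next we use actions on trees and $SU(2)$ representations to test whether a loop can avoid a summand. A dimension count shows that nearly all summands can be tested inside cubes of bounded size (Section~\ref{sec:detect}). It follows that each additional string destroys a fixed fraction of these (Section~\ref{sec:lower}). For Theorem~\ref{thm:prime} we replace the additional strings by a fine array of straight lines (Section~\ref{sec:prime}).

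\section{Comparing open and closed walks}\label{sec:closure}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line, and $\B(r)$ is the ball of radius $r$ about the origin. A \emph{free} walk has independent uniform steps. Let $p_t$ be the density of the sum of $t$ such steps. We will use the classical facts
\begin{equation}\label{eq:densities}
p_2(z)=\frac1{8\pi\|z\|}\ \ (\|z\|<2),\qquad p_t\le Ct^{-3/2}\ \ (t\ge4),\qquad t^{3/2}p_t(\sqrt t\,z)\to\left(\tfrac3{2\pi}\right)^{3/2}e^{-3\|z\|^2/2},
\end{equation}
where the convergence is uniform. In particular, the expected number of visits of a free walk to a fixed ball is bounded, and tends to zero as the starting point recedes. Under $\PP$, any $t\le n-4$ edges have density
\begin{equation}\label{eq:marginal}
\frac{p_{n-t}(\text{their sum})}{p_n(0)}\le C\left(\frac n{n-t}\right)^{3/2}
\end{equation}
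with respect to free edges.

The normalized Riemannian volume of $\Pol(n)$ is also commonly called the standard measure, so we include it in the comparison. The proof computes a reweighting factor, as Cantarella and Schumacher~\cite{CS} did for closure by the conformal barycenter.

\begin{theorem}\label{thm:closure}
For events $A\subset\Pol(n)$, let $\PP'(A)$ be either the probability that $\gmc(\pmb x)$ is defined and lies in $A$, or the normalized Riemannian volume of $A$. Then for large $n$,
\[
c\,\PP(A)-Ce^{-cn}\le\PP'(A)\le C\,\PP(A)+Ce^{-cn},
\]
and $\sup_A|\PP'(A)-\PP(A)|\to0$. Consequently Theorems~\ref{thm:main} and~\ref{thm:prime} also hold for $\PP'$.
\end{theorem}

\begin{proof}
For $\pmb y\in\Pol(n)$, put $Y=\frac1n\sum\hat y_i\hat y_i^T$. Applying~\eqref{eq:marginal} and Hoeffding's inequality to each half of the polygon gives $\PP(\|Y-I/3\|>s)\le Ce^{-cns^2}$. By the coarea formula, Riemannian volume has $\PP$-density proportional to the bounded function $\det(I-Y)^{1/2}$. This settles that case.

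For $\|u\|<1$, let $T_u(\hat x)=(\hat x-u)/\|\hat x-u\|$. If $\hat y=T_u(\hat x)$ and $s=\langle u,\hat y\rangle$, then $\rho=\|\hat x-u\|$ equals $\sqrt{1-\|u\|^2+s^2}-s$. For uniform $\hat x$, the density of $\hat y$ is $f_u(\hat y)=\rho^2/\sqrt{1-\|u\|^2+s^2}$, and
\[
\log f_u(\hat y)=-2s-\tfrac12\|u\|^2-\tfrac12s^2+O(\|u\|^3).
\]
For almost every $\pmb x$, the equation $\sum T_u(\hat x_i)=0$ holds exactly when $u=\mu$. The derivative of this sum in $u$ is $-H$, where $H=\sum(I-\hat y_i\hat y_i^T)/\rho_i$. Apply the coarea formula to the set of solutions $(u,\pmb x)$, projecting once to $\pmb x$ and once to $u$. We find that the closures of the walks with $\|\mu\|\le u_0$ have $\PP$-density
\[
h(\pmb y)=p_n(0)\int_{\|u\|\le u_0}\det H\,\prod_i f_u(\hat y_i)\,du.
\]
Since $\pmb y$ is closed, the linear terms cancel, leaving
\[
\prod f_u(\hat y_i)=\exp\left(-\tfrac n2\langle(I+Y)u,u\rangle+O(n\|u\|^3)\right),\qquad \det H=n^3\det(I-Y)\,(1+O(\|u\|)).
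\]
Fix a small $u_0$. By~\eqref{eq:densities} and Laplace's method, uniformly in $\pmb y$,
\[
h(\pmb y)=(1+o(1))\,3^{3/2}\,\frac{\det(I-Y)}{\det(I+Y)^{1/2}}.
\]
The function of $Y$ on the right is bounded and continuous, and equals $1$ at $Y=I/3$. Finally, $\|\mu\|>u_0$ has probability at most $Ce^{-cn}$ by~\cite[Theorem~18]{CCRS}. Both claims follow.
\end{proof}

\noindent\textbf{Remark.} The conjecture in~\cite{CCRS} is stated for arbitrary edgelengths, with the median weighted by length, and some restriction is needed. Give half the edges length $1$ and half length $2$, and let $A$ and $B$ be the sums of the directions in the two halves. Expanding $T_\mu$ to first order gives $\mu=(A+2B)/n+o(n^{-1/2})$ in probability. So closure replaces $A$ by $\frac23(A-B)+o(\sqrt n)$, and multiplies the variance of its Gaussian limit by $8/9$. Conditioning on $A+2B=0$ multiplies that variance by $4/5$.

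\section{An upper bound from local knots}\label{sec:upper}

We count small knots in short pieces of the walk, and then bound the number destroyed as the pieces are joined. This is the dyadic decomposition that Le Gall~\cite{LeGall} used for the range of a random walk.

\begin{proposition}\label{prop:upper}
For every nontrivial $K$ there are $\delta_K,c_K>0$ so that $\PP(m_K\le\delta_Kn)\le\exp(-c_Kn^{1/3})$ for large $n$.
\end{proposition}

\begin{proof}
Tie $K$ in an equilateral arc with long straight ends, and perturb. This gives $r$, $k$ and a set of $k$-edge arcs, of probability $2\rho>0$, with two properties. The ball of radius $r$ about a marked vertex, the \emph{center}, meets the arc in a single subarc of type $K$. A free walk from either end has a vertex within $2r+2$ of the center with probability at most $1/4$. Call these $K$-arcs.

Cut the first $kW$ edges into $W=\lfloor(n-4)/k\rfloor$ windows of $k$ edges. By~\eqref{eq:marginal} we may treat these edges as free, at the price of a factor $Cn^{3/2}$. For an interval $I$ of windows, call a window \emph{isolated in $I$} if it is a $K$-arc and no vertex of $I$ outside it is within $2r+2$ of its center. This has probability at least $\rho$. Let $N(I)$ count the isolated windows. Their balls are disjoint, and the at most $k+4$ leftover edges meet a bounded number of them. So $m_K\ge N(\text{all windows})-C$.

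Let $I$ and $J$ be adjacent intervals with at most $\ell$ windows each. Let $f(z)$ count the centers of windows isolated in $I$ that lie within $2r+2$ of $z$. These centers are separated, so $f\le C$, and the support of $f$ has volume at most $C\ell$. For a free walk $v_t$ with any starting point,
\[
\EE\sum_{t\ge0}f(v_t)\le C+C\sum_{t\ge1}\min(1,\ell t^{-3/2})\le C\ell^{2/3}.
\]
Ordering the times and using the Markov property gives $\EE(\sum_tf(v_t))^q\le q!\,(C\ell^{2/3})^q$. The same holds with $I$ and $J$ exchanged, so the loss $D=N(I)+N(J)-N(I\cup J)\ge0$ satisfies
\begin{equation}\label{eq:loss}
\EE D^q\le q!\,(C\ell^{2/3})^q\qquad(q\ge1).
\end{equation}

Now halve the set of windows repeatedly, as evenly as possible, until the pieces have between $\ell_0$ and $2\ell_0$ windows. By Hoeffding's inequality, the counts of the final pieces add up to at least $\rho W/2$, except with probability $e^{-cn}$. At level $i$ there are $2^i$ independent losses, with $\ell\le Cn2^{-i}$. The means of all the losses add up to at most $Cn\ell_0^{-1/3}$, which is less than $\rho W/10$ if $\ell_0$ is a large constant.

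Put $\gamma=\rho/(100k)$. By~\eqref{eq:loss} and Bernstein's inequality for subexponential variables~\cite[Theorem~2.8.1]{Ver}, the total loss at level $i$ exceeds its mean by $\gamma n2^{-i/6}$ with probability at most
\[
2\exp\left(-c\min\left(\gamma^2n^{2/3},\ \gamma n^{1/3}2^{i/2}\right)\right).
\]
There are $O(\log n)$ levels, and $\sum2^{-i/6}<10$. So at least $\rho W/4$ windows remain isolated, except with probability $\exp(-cn^{1/3})$.
\end{proof}

\section{Constructing polygons in a knotted solid torus}\label{sec:torus}

Both lower bounds use the same container. Fix a smooth solid torus $V_1\cong D^2\times S^1$ in $\R^3$, knotted like a trefoil. We require that it contain the cylinder $\{x^2+y^2\le100^2,\ |z|\le10\}$, and that the horizontal disks of this cylinder be among the meridian disks $D^2\times\{\text{point}\}$. For a large integer $R$, put
\[
V=RV_1,\qquad \Omega=\{x^2+y^2\le(100R)^2,\ |z|\le3R\}\subset V.
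\]
An arc in the interior of $V$ is \emph{forward} if it crosses the meridian disks transversally, in the direction that is upward in $\Omega$.

\subsection{Locating the summands}

A knot $P$ in the interior of $V$ \emph{has $M$ strings} if it is forward outside the interior of $\Omega$, and meets $\Omega$ in $M$ arcs, each running from the bottom face to the top face. These arcs are the strings. A \emph{knotted ball} is a tame ball that meets $P$ in a single knotted arc. The following is a version of Schubert's argument for the primeness of satellites~\cite{Sch53}.

\begin{proposition}\label{prop:satellite}
Suppose $P$ has $M\ge2$ strings, and take a largest family of disjoint knotted balls in the interior of $\Omega$. If it has $k$ members, then their arcs are prime and $P$ has exactly $k+1$ prime summands.
\end{proposition}

\begin{proof}
Suppose first that $k=0$. The knot $P$ is nontrivial, as it is a satellite of the trefoil with winding number $M$. Suppose a sphere $S$ meets $P$ twice and has knotted arcs on both sides. Every circle on $S\setminus P$ is unknotted. Its linking number with $P$ is $\pm1$ if it separates the two points, and $0$ otherwise.

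An essential circle on $\partial V$ is either knotted or a meridian, which links $P$ $M$ times. So every circle of $S\cap\partial V$ bounds a disk in $\partial V$. It then has linking number $0$, and also bounds a disk in $S\setminus P$. For a circle innermost on $\partial V$, the two disks bound a ball missing $P$, and we push $S$ across it. In this way we move $S$ into $V$, where it bounds a knotted ball $B$.

Let $D$ be the bottom face of $\Omega$. Choose the knotted ball $B\subset V$ to minimize the number of circles in $\partial B\cap D$. If there are any, let $\Delta\subset D$ be an innermost disk. Since $P$ always crosses $D$ upward, $\Delta$ meets $P$ in $|\lk(\partial\Delta,P)|\le1$ points. If it misses $P$, we remove the circle as before. Otherwise, surgery along $\Delta$ gives two spheres that each meet $P$ twice and have fewer circles. They bound balls $B_1,B_2\subset V$. Either $B=B_1\cup B_2$, or, after relabeling, $B_2=B\cup B_1$. In both cases one of the new balls is knotted, contradicting minimality.

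So $B$ misses $D$. Since $P$ is a braid outside $\Omega$, we can slide $B$ along it into $\Omega$. This contradicts $k=0$, so $P$ is prime.

In general, the $k$ arcs are prime, since a composite one could be split. Replace them by unknotted arcs. The $k$ balls can now be shrunk and slid along their strings, so a knotted ball in $\Omega$ for the new knot could be chosen disjoint from them. This would contradict maximality. Hence the new knot is prime.
\end{proof}

\subsection{The cost of steering}\label{sec:steering}

We will build probability measures $\QQ$ on $\Pol(n)$ by starting at the origin and appending pieces of two kinds.

A \emph{block} has between $R^2$ and $2R^2$ steps and starts in $\B(R)$. It is a free walk conditioned to stay in $\B(2R)$ and to end in $\B(R)$. By Donsker's theorem this event has probability at least some $c_0>0$, uniformly in the starting point and in large $R$. In Section~\ref{sec:prime} we condition on a smaller event, of probability at least $c_0/2$ given the past.

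A \emph{move} has two steps. Its endpoint is uniform in the ball of radius $\zeta$, the \emph{tolerance}, about a prescribed \emph{waypoint}. The possible middle vertices then form a circle, and we choose uniformly among those that make both edges forward. We only use moves for which the chord is shorter than $2$ and these vertices fill at least a fixed fraction of the circle. The last piece of the polygon is a move that ends exactly at the origin.

\begin{lemma}\label{lem:cost}
If $\QQ$ is built from $b$ blocks and $q$ moves of tolerance $\zeta\le1$, then $\QQ(A)\le C^b(C\zeta^{-3})^q\,\PP(A)$ for every event $A$.
\end{lemma}

\begin{proof}
Given the past, a block has density at most $2/c_0$ with respect to a free walk. A move has density at most $C\zeta^{-3}$, because $p_2\ge1/(16\pi)$ on its support. Under $\PP$, the first $n-2$ steps have density $p_2(\text{their sum})/p_n(0)$, which is at least $c$ wherever it is positive. The remaining vertex is uniform on its circle.
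\end{proof}

Moves will carry us around $V$. Let $A^{\pm}=\{x^2+y^2\le(20R)^2,\ 3.5R\le\pm z\le8R\}$. Any point of $A^+$ is joined to any point of $A^-$ by a forward path outside $\Omega$ that is linear in the coordinates of $D^2\times S^1$; we choose these coordinates to be the obvious ones on the cylinder. We call these paths \emph{routes}, and use the same word for upward vertical segments of length between $4R$ and $6R$ that lie in the cylinder within distance $R$ of its axis.

Cut a route into $C_0R$ equal parameter intervals, where $C_0$ is a large fixed integer. The chords have length between $c$ and $1$, and make an angle of at least $c$ with the meridian disks. At unit scale these disks are within $O(1/R)$ of parallel planes. So a middle vertex is allowed whenever its displacement from the midpoint of the chord is nearly tangent to them. Thus, for large $R$, every route can be followed with exactly $C_0R$ moves of any tolerance $\zeta\le\zeta_0$, where $\zeta_0>0$ is fixed.

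\section{Detecting summands with loops}\label{sec:detect}

This section is deterministic. Let $\alpha$ be an oriented polygonal knot with $N\ge2$ prime summands, and let $G=\pi_1(S^3\setminus\alpha)$. A \emph{meridian} is any conjugate in $G$ of the positively oriented meridian of $\alpha$.

Choose disjoint balls $B_1,\dots,B_N$ meeting $\alpha$ in prime arcs. Let $E_j\subset B_j$ be the exterior of the $j$th arc, shrunk slightly away from $\alpha$ and $\partial B_j$. The tori $\partial E_j$ are incompressible. They are the tori of the Jaco--Shalen--Johannson decomposition that bound the piece next to $\alpha$, so the collection is unique up to isotopy (see~\cite{Bud}). Any family of disjoint balls with prime arcs extends to a family of $N$ such balls. Hence its exteriors are carried to distinct $E_j$ by an isotopy fixing $\alpha$, and we say that the balls \emph{represent} those indices $j$.

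\subsection{Two tests}

For $J\subset\{1,\dots,N\}$, let $T_J$ be the Bass--Serre tree~\cite{Serre} of the splitting of $G$ along the tori $\partial E_j$ with $j\in J$. Its vertex stabilizers are the conjugates of the groups $\pi_1(E_j)$, $j\in J$, and of the \emph{outer group}
\[
O_J=\pi_1\Big(S^3\setminus\big(\alpha\cup\textstyle\bigcup_{j\in J}E_j\big)\Big).
\]
Each element of $G$ is either \emph{elliptic}, fixing a vertex, or \emph{hyperbolic}, translating along an axis. Meridians are elliptic. For $j\in J$, the tree $T_j=T_{\{j\}}$ is obtained from $T_J$ by collapsing the edges that belong to the other tori.

We identify $SU(2)$ with the unit quaternions. Kronheimer and Mrowka~\cite[Corollary~7.17]{KM} proved that the group of every nontrivial knot has an irreducible representation in $SU(2)$ sending a chosen meridian to $\qi$. Now $G$ is the amalgam of the groups $\pi_1(B_j\setminus\alpha)$ over a common meridian. Choose such a representation $\rho_j$ of each factor. For $\theta\in\R^J$, define $r_\theta\colon G\to SU(2)$ by
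\[
r_\theta=e^{\qi\theta_j}\rho_je^{-\qi\theta_j}\ \text{ on the factors with } j\in J,\qquad r_\theta(g)=\qi^{\lk(g,\alpha)}\ \text{ on the others}.
\]
This is the usual bending of representations of a connected sum (cf.~\cite{Kla}). Since the $\rho_j$ are irreducible, $\theta\mapsto r_\theta$ is injective near $0$. We write $r_j$ for the case $J=\{j\}$, $\theta=0$.

The group $O_J$ is generated by the factors with $j\notin J$ and the peripheral subgroups of the other factors, and these peripheral subgroups commute with the common meridian. So $r_\theta(O_J)$ lies in the circle $\{e^{\qi t}\}$.

\begin{definition}
A loop $\beta$ in $S^3\setminus\alpha$ \emph{detects} $j$ if it is hyperbolic on $T_j$, or if $\re r_j(\beta)\ne\re\qi^{\lk(\beta,\alpha)}$. This depends only on the free homotopy class of $\beta$.
\end{definition}

\begin{lemma}\label{lem:avoid}
If $\beta$ is disjoint from a ball that represents $j$, then $\beta$ does not detect $j$.
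\end{lemma}

\begin{proof}
After an isotopy fixing $\alpha$, the ball contains $E_j$. So $\beta$ is conjugate into $O_{\{j\}}$, and is elliptic on $T_j$. It also lies in the complementary ball, so it is null-homotopic in $S^3\setminus E_j$. As an element of $O_{\{j\}}$, it is therefore a product of conjugates of the meridian and its inverse. Since $r_j$ is abelian on $O_{\{j\}}$, this element is sent to $\qi^{\lk(\beta,\alpha)}$.
\end{proof}

The next lemma lets a short detour detect a summand, whatever the rest of the loop does. Call two meridians $a,b$ \emph{$j$-compatible} if they have a common fixed vertex in $T_j$ and $r_j(a)=\pm r_j(b)$. Put
\[
\mathcal W(a,b)=\{1,\ a,\ b,\ ab,\ ba,\ ab^{-1},\ aba^{-1}\}.
\]

\begin{lemma}\label{lem:words}
If the meridians $a,b$ are not $j$-compatible, then for every $g\in G$ there is a $w\in\mathcal W(a,b)$ so that $gw$ detects $j$.
\end{lemma}

\begin{proof}
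Suppose first that the imaginary unit quaternions $A=r_j(a)$ and $B=r_j(b)$ satisfy $A\ne\pm B$. If no $gw$ detects $j$, then $\re r_j(gw)$ depends only on the exponent sum of $w$. So $\re(r_j(g)X)=0$ for each of the four quaternions
\[
X=A-B,\qquad ABA^{-1}-B=2(\langle A,B\rangle A-B),\qquad AB-BA=2A\times B,\qquad AB^{-1}-1.
\]
The first three span the imaginary quaternions, and the last has real part $\langle A,B\rangle-1\ne0$. This forces $r_j(g)=0$, which is impossible.

Suppose instead that the fixed subtrees of $a$ and $b$ in $T_j$ are disjoint. Let $[p,q]$ be the shortest path from the first to the second. Let $D_0$ be the component of $T_j\setminus\{p\}$ containing $q$, and let $F_0$ be the component of $T_j\setminus\{q\}$ containing $p$. Then $D_1=aD_0\ne D_0$ and $F_1=b^{-1}F_0\ne F_0$. For $s,t\in\{0,1\}$, the element $u=ga^sb^t$ maps $Z=T_j\setminus F_t$ into $gD_s$.

We can choose $s,t$ so that $gD_s$ misses $F_t\cup\{q\}$. If $gp\ne q$, take $q\notin gD_s$ and $gp\notin F_t$. If $gp=q$, take $gD_s\ne F_t$. Then $uZ\subset Z\setminus\{q\}$.

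A point fixed by $u$ would be equidistant from $q$ and $uq$. But a point outside $Z$ is closer to $q$, while a fixed point in $Z$ lies in $uZ$ and is closer to $uq$. So $u$ is hyperbolic.
\end{proof}

\subsection{Most summands are visible in small cubes}

Suppose $\alpha$ lies inside a large cube, which is divided into $\Lambda$ congruent cubes in general position with respect to $\alpha$. Sweeping a plane through a small cube $U$ shows that $\pi_1(U\setminus\alpha)$ is generated by meridians, at most one for each edge that meets $U$. Let $e(U)$ be any upper bound on the number of these edges.

Suppose that some cubes are designated \emph{good}. For each good $U$, suppose we are given a finite set $\mathfrak a_U$ of meridians generating a subgroup that contains a conjugate of the image of $\pi_1(U\setminus\alpha)$. Call $j$ \emph{visible} if some $\mathfrak a_U$ contains two meridians that are not $j$-compatible.

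\begin{proposition}\label{prop:visible}
The number of indices that are not visible is at most
\[
12\Lambda+3\sum_{U\text{ not good}}e(U).
\]
\end{proposition}

\begin{proof}
Let $J$ be the set of these indices, and take $a,b\in\mathfrak a_U$ with $U$ good. They have a common fixed vertex in $T_J$. Otherwise $ab$ would be hyperbolic on $T_J$, its axis would contain an edge belonging to some $j\in J$, and $ab$ would be hyperbolic on $T_j$.

So $a$ and $b$ are simultaneously conjugate into $O_J$ or into some $\pi_1(E_j)$ with $j\in J$. On the first group $r_\theta$ is abelian, and on the second it is conjugate to $r_j$. In both cases the imaginary unit quaternions $r_\theta(a)$ and $r_\theta(b)$ commute. Thus $r_\theta(a)=\pm r_\theta(b)$ for all $\theta\in\R^J$, and by continuity the sign does not depend on $\theta$.

Each face of a cube remains connected after its points on $\alpha$ are removed. Therefore $G$ is generated by one element for each of the at most $3\Lambda$ interior faces, together with suitable conjugates of the groups of the cubes. It follows that $r_\theta$ is determined by its values on
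\[
q\le3\Lambda+\Lambda+\sum_{U\text{ not good}}e(U)
\]
fixed elements of $G$, where each good cube contributes one. These values give a continuous injection from a neighborhood of $0$ in $\R^J$ to $SU(2)^q$. By invariance of domain, $|J|\le3q$.
\end{proof}

\section{The lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

\subsection{Strategy for the lower bound}

Given $\delta>0$, we will choose a cube size $L\ge20$, then a small $\eta>0$, then a number of strings $M\ge2$, and finally let $n\to\infty$. Put $R=\lfloor(2n/3M)^{1/3}\rfloor$.

Define $\QQ$ by repeating the following $M$ times, with tolerance $\zeta_0$. Take $R$ consecutive blocks, follow a vertical route to height $5R$, follow a route around $V$ to $(0,0,-5R)$, and follow the vertical route to the origin. The moves use $O(MR)$ steps, so the lengths of the blocks can be fixed in advance to make the total $n$. By Lemma~\ref{lem:cost},
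\begin{equation}\label{eq:QP}
\QQ(A)\le e^{CMR}\,\PP(A).
\end{equation}

Under $\QQ$ the polygon has $M$ strings. They are independent, because each is determined by its own entering route, blocks and leaving route. Each has order $R^3$ edges in a region of volume of order $R^3$. So a single string has bounded density, however large $M$ is. This allows us to study two strings at a time with constants that do not depend on $M$.

Fix a string, and close it with at most five segments outside $\Omega$ to get a knot $\alpha$ in a cube of side $CR$. Divide that cube into $\Lambda\le C(R/L)^3$ cubes of side $L$, using a generic translate of the grid.

\subsection{Most cubes are good}

Let $U^+$ be the closed cube concentric with $U$ of side $L+20$, and let $e(U)$ be the number of edges of $\alpha$ meeting $U^+$. Call $U$ \emph{good} if
\begin{itemize}
\item $U^+\subset\B((2-\eta)R)$, and every edge of $\alpha$ meeting $U^+$ belongs to a block;
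\item $e(U)\le1/\eta$;
\item among the edges meeting $U^+$, nonadjacent ones are at distance at least $\eta$, and adjacent ones enclose an angle of at least $\eta$.
\end{itemize}

\begin{lemma}\label{lem:good}
For fixed $L$ and $\epsilon>0$, there is an $\eta>0$, independent of $M$, so that for large $R$,
\[
\EE_\QQ\sum_{U\text{ not good}}e(U)\le\epsilon R^3.
\]
\end{lemma}

\begin{proof}
Given the past, two consecutive blocks have density at most $C$ with respect to a free walk. The translations that bring one unit segment within $s$ of another fill a volume of at most $Cs(1+s)^2$. Consider block edges with indices $i$ and $i'\ge i+5$. By~\eqref{eq:densities}, the probability that they are within $s$ of each other is at most
\[
Cs(1+s)^2(i'-i)^{-3/2}\qquad\text{or}\qquad Cs(1+s)^2R^{-3}.
\]
The first bound applies if they lie in the same block or in consecutive blocks. The second applies otherwise, by considering the block containing $i'$ together with the one before it. So the expected number of such pairs is at most $Cs(1+s)^2R^3$.

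The routes and the closing arc contribute $O(1)$ edges to each of $O(R)$ cubes. Taking $s$ of order $L$ above therefore gives $\EE_\QQ\sum e(U)^2\le C_LR^3$.

Now count the cubes with $e(U)>0$ that are not good. At most $C\eta R^3+O(R^2)$ fail the first condition. At most $C\eta R^3$ fail the second, since $\sum e(U)\le CR^3$. For the third, we take $s=\eta$ above, and note that for $1\le i'-i\le4$ the probability of a violation tends to zero with $\eta$. Each offending pair spoils a bounded number of cubes. So the expected count is at most $\omega(\eta)R^3+O(R^2)$, where $\omega(\eta)\to0$ as $\eta\to0$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Detours in a good cube}

If $O$ is a ball disjoint from $\alpha$, a path in $\R^3\setminus\alpha$ with both ends in $O$ defines an element of $G$ based at $O$. We now show that unit steps can realize the words of Lemma~\ref{lem:words}.

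\begin{lemma}\label{lem:detour}
There are $s,c>0$ and $q_0$, depending only on $L$ and $\eta$, with the following property. Each good cube $U$ has a ball $O\subset U^+\setminus\alpha$ of radius $s$, an integer $4\le q\le q_0$, and a set $\mathfrak a_U$ of meridians based at $O$, as required for Proposition~\ref{prop:visible}. For all $a,b\in\mathfrak a_U$, $w\in\mathcal W(a,b)$ and $x,y\in O$, the free $q$-step walk from $x$, conditioned to end at $y$, represents $w$ with probability at least $c$.
\end{lemma}

\begin{proof}
First fix the configuration of edges meeting $U^+$. Take a concentric cube $U'$ of side between $L+1$ and $L+2$, transverse to them, and let $\mathfrak a_U$ be a finite set of meridians generating $\pi_1(U'\setminus\alpha)$. Represent each of the finitely many words $w$ by a polygonal loop in $U'\setminus\alpha$, with no segment perpendicular to an edge of the configuration.

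Subdivide each loop into $q/2$ short chords. We replace each chord by the two unit sides of an isosceles triangle having the chord as its base. All such triangles lie in the thin slab perpendicular to the chord. An edge of the configuration meets that slab in a short segment, at a distance from the chord that is bounded below. So it obstructs an arbitrarily small fraction of the possible apexes when the subdivision is fine enough. We can therefore choose all the triangles disjoint from $\alpha$. This gives an equilateral $q$-step loop in $U^+$ representing $w$.

All nearby equilateral paths also represent $w$. Since $p_2$ is bounded below on its support and $p_q$ is bounded above, their conditional probability is bounded below for $x,y$ in a small ball $O$ about the base point.

The same loops and constants work for all nearby configurations with the same pattern of adjacent edges. Indeed, such a configuration is the image of ours under a homeomorphism close to the identity, and the image of $U'$ still contains $U$. Up to translation, the configurations satisfying the last two conditions for a good cube form a compact set. A finite cover gives uniform constants.
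\end{proof}

\subsection{One string detects a visible summand}

Close any other string to a loop $\beta$, using an arc outside $\Omega$ that avoids $\alpha$ and depends only on $\alpha$ and the ends of the string.

\begin{proposition}\label{prop:onestring}
There is a $c_1>0$, depending only on $L$ and $\eta$, so that the following holds for large $R$. Given $\alpha$ and a visible index $j$, the loop $\beta$ detects $j$ with probability at least $c_1$.
\end{proposition}

\begin{proof}
Choose a good cube $U$ and meridians $a,b\in\mathfrak a_U$ that are not $j$-compatible. Take $O$ and $q$ from Lemma~\ref{lem:detour}. Constants in this proof may depend on $L$ and $\eta$.

We first show that a free walk from any point of $\B(R)$ has a vertex in $O$ before time $R^2/2$, without first leaving $\B(2R)$, with probability at least $c/R$. Fix $\sigma$ much smaller than $\eta$. By Donsker's theorem, with probability at least $c$ the walk stays in $\B(2R)$ until time $\lfloor R^2/4\rfloor$ and is then within $\sigma R$ of $O$. Restart the clock. By~\eqref{eq:densities}, the expected number of visits to $O$ at times in $[\sigma^2R^2,2\sigma^2R^2]$ is at least $c|O|/(\sigma R)$, with $c$ absolute.

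Let $X$ count those visits that occur before the walk has moved to distance $\eta R/2$ from $O$. To return from that distance in $t$ steps, one of the two halves of the return must travel at least $\eta R/4$. By Chebyshev's inequality and~\eqref{eq:densities}, the return has probability at most $C|O|\,t^{-3/2}\cdot t/(\eta R)^2$. Summing over $t\le2\sigma^2R^2$, the discarded visits have mean at most $C(\sigma/\eta)^2|O|/(\sigma R)$, with $C$ absolute. So $\EE X\ge c/R$ when $\sigma/\eta$ is small. The Markov property and transience give $\EE X^2\le C\,\EE X$. Hence $X>0$ with probability at least $c/R$, as claimed.

From $O$, a free walk is again in $O$ after $q$ steps with probability at least $c$. By Donsker's theorem it then completes a block successfully with probability at least $c$, provided between $R^2/3$ and $2R^2$ steps remain.

Let $\tau$ be the first time, lying in the first half of one of its blocks, at which $\beta$ has a vertex in $O$. Given the past, each of the $R$ blocks contains such a time with probability at least $c/R$. So $\tau$ exists with probability at least $c$. By the last paragraph, with probability at least $c$ the vertex at time $\tau+q$ lies in $O$ as well.

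On this event, condition on $\tau$ and on all of $\beta$ except the vertices strictly between $\tau$ and $\tau+q$. The density of the blocks with respect to a free walk depends only on their endpoints and on staying in $\B(2R)$. These $q$ steps cannot leave that ball, because $q<\eta R$. So they form a free walk conditioned on its endpoints.

The rest of $\beta$ defines an element $g\in G$. By Lemma~\ref{lem:words}, some $gw$ with $w\in\mathcal W(a,b)$ detects $j$. By Lemma~\ref{lem:detour}, the $q$ steps represent this $w$ with probability at least $c$.
\end{proof}

We can now prove our main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last inequality is Proposition~\ref{prop:upper}, and the middle one holds because $m_K\le m$.

For the first, let $k_\alpha$ be the largest number of disjoint balls in $\Omega$ that meet the string of $\alpha$ in prime arcs and miss the other strings. By Proposition~\ref{prop:satellite}, $m\le1+\sum_\alpha k_\alpha$.

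If $\alpha$ has $N\le1$ prime summands, then $k_\alpha\le1$. Otherwise these balls represent $k_\alpha$ distinct indices, and by Lemma~\ref{lem:avoid} no other string detects any of them. Proposition~\ref{prop:visible}, applied with no good cubes, shows that $N\le CR^3$. Given $\alpha$, the other $M-1$ strings are independent. So Propositions~\ref{prop:visible} and~\ref{prop:onestring} give
\[
\EE_\QQ k_\alpha\le1+12\Lambda+3\,\EE_\QQ\sum_{U\text{ not good}}e(U)+CR^3(1-c_1)^{M-1}.
\]
Choose $L$ so that the second term is at most $\delta R^3/16$. Then use Lemma~\ref{lem:good} to choose $\eta$ so that the third is too, and then choose $M$ so that the fourth is too.

Since $MR^3\le n$, we have $\EE_\QQ m\le\delta n/2$ for large $n$. Markov's inequality gives $\QQ(m\le\delta n)\ge1/2$, and~\eqref{eq:QP} gives
\[
\PP(m\le\delta n)\ge\tfrac12e^{-CMR}\ge\exp\left(-CM^{2/3}n^{1/3}\right).\qedhere
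\]
\end{proof}

\section{Prime polygons}\label{sec:prime}

To destroy every summand on a string, we pierce it with vertical lines. The \emph{shadow} of an edge is its projection to the $xy$-plane. For $0<\lambda,\vartheta<1/2$, call a polygonal arc \emph{$(\lambda,\vartheta)$-regular} if all its shadows have length at least $\lambda$, and consecutive shadows enclose an angle of at least $\vartheta$.

\begin{lemma}\label{lem:mesh}
Let $\alpha$ be a $(\lambda,\vartheta)$-regular arc that starts below $\Omega$, ends above it, meets it in a single string, and has shadow in $(-8R,8R)^2$. Take a square grid of spacing $\epsilon=\lambda\vartheta/10$ that covers this square, lies within distance $20R$ of the origin, and has no grid point on the shadow. Then the system of strings formed by $\alpha$ and the vertical lines through the grid points has no knotted ball in the interior of $\Omega$.
\end{lemma}

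\begin{proof}
There is no knotted ball on a vertical line, because the line is unknotted.

Let $\Pi\cong\R^2$ be the universal cover of the plane with the grid points removed. The open sides of the grid squares lift to disjoint properly embedded lines in $\Pi$, which we call walls. Lift the shadow of $\alpha$ to a path with edges $e_1,e_2,\dots$. We claim that this path is simple.

The middle third of each shadow crosses some side of a grid square. That middle third is at distance at least $(\lambda/3)\sin\vartheta>\epsilon$ from the neighboring shadows, so they miss that side. Hence $e_i$ crosses, exactly once, a wall $W_i$ that misses $e_{i-1}$ and $e_{i+1}$. Let $H_i$ be the side of $W_i$ containing the final vertex of $e_i$. Then $e_{i+1}\subset H_i$ and $e_i\cap H_{i+1}=\emptyset$.

Since walls are disjoint, it follows that $W_{i+1}\subset H_i$ and that $W_i$ misses $H_{i+1}$. Thus $H_{i+1}\subset H_i$. For $j\ge i+2$ we get $e_j\subset H_{j-1}\subset H_{i+1}$, which misses $e_i$. Consecutive edges meet only at their common vertex, so the claim is proved.

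The corresponding lift $\tilde\alpha\subset\Pi\times\R\cong\R^3$ is therefore the graph of a height function over a simple arc. Extend it by a downward ray from its start and an upward ray from its end. Subtracting a continuous extension of the height function, and straightening the arc in $\Pi$, shows that the result is an unknotted line.

A knotted ball on $\alpha$ misses the vertical lines, so it lifts homeomorphically to $\Pi\times\R$. One lift would meet our unknotted line in a single knotted arc, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prime}]
Put $R=\lfloor n^{1/11}\rfloor$, $\lambda=c_2/R$ and $\vartheta=c_2/R^2$, where $c_2$ is a small constant. Put $\eta=n^{-3}$, and use the tolerance $\zeta=\eta^3$.

Given the past, a free step violates regularity with probability at most $\lambda^2+\vartheta$. If $c_2$ is small, we may therefore also condition each block to keep the arc regular, and the conditioning event still has probability at least $c_0/2$. Begin the polygon with consecutive blocks of this kind, using all the steps that are not needed for the moves below.

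A \emph{run} consists of $4R$ moves with waypoints spaced $2-\eta^2$ apart along a line that rises vertically or at $45^\circ$. Its vertices stay within $2\eta$ of the line, and every choice of middle vertices makes its edges forward.

Plan a $45^\circ$ run leaving the end of the last block, and another arriving at the origin. Choose their shadows to continue in a straight line the shadows of the adjacent block edges. Together with the blocks, these runs will form a regular arc $\alpha$ from $A^-$ to $A^+$, as in Lemma~\ref{lem:mesh}.

Next choose a square array of $\lceil20R/\epsilon\rceil^2=O(R^8)$ grid points of spacing $\epsilon=\lambda\vartheta/10$, centered within $\epsilon$ of the origin. For a random offset, the expected number of grid points within $10\eta$ of the planned shadow of $\alpha$ is $O(n\eta\epsilon^{-2})<1$. So we can choose the offset to leave none.

Now complete the polygon. Make the leaving run. For each grid point in turn, follow a route around $V$ to the point at height $-4R$ below it, and make a vertical run. Finally, follow a route to the start of the arriving run, and make that run. The number of moves is fixed in advance, and is $O(R^9)=o(n)$.

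The vertical runs are monotone, and lie in disjoint thin tubes that miss $\alpha$. So they can be straightened inside $\Omega$ without moving $\alpha$. By Lemma~\ref{lem:mesh} there is no knotted ball in $\Omega$, and by Proposition~\ref{prop:satellite} the polygon is $\QQ$-almost surely prime. It is a satellite knot with winding number at least $2$, so it is not a trefoil and has no trefoil summand.

There are at most $n/R^2$ blocks. Lemma~\ref{lem:cost} shows that the $\PP$-probability of these conclusions is at least
\[
\exp\left(-Cn/R^2-CR^9\log n\right)\ge\exp\left(-Cn^{9/11}\log n\right).\qedhere
\]
\end{proof}

\section{Discussion}

The polygons in Section~\ref{sec:lower} do not avoid tying small knots. They contract until other strands run through those knots, and contraction costs much less than changing the behavior of every short stretch. A self-avoiding lattice polygon cannot reach arbitrarily high density, so there is no conflict with~\cite{SSW}. Nor do our results bear on the simulations of~\cite{CDSSU}, which concern self-avoiding polygons.

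Our theorems are about the lower tail. They do not determine the typical fluctuations of $m_K$. They also give no lower bound for any fixed knot type, and are consistent with the exponential decay of individual knot probabilities observed in~\cite{XTDW}.

For the volume of the Wiener sausage, the constant in front of $n^{1/3}$ is given by a variational problem~\cite{BBH}. We expect a limit to exist here as well.

\begin{conjecture}
For every nontrivial $K$ and small $\delta>0$, the quantity $-n^{-1/3}\log\PP(m_K\le\delta n)$ converges as $n\to\infty$.
\end{conjecture}

For prime polygons we have not found the exact exponent. Proposition~\ref{prop:upper} and Theorem~\ref{thm:prime} give
\[
cn^{1/3}\le-\log\PP(\text{prime})\le Cn^{9/11}\log n.
\]
The array of lines is probably wasteful. On the other hand, very thin local knots should survive at any fixed density, which suggests that the left side is not sharp either.

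\begin{conjecture}
There is an exponent $\gamma$ with $1/3<\gamma<9/11$ so that $\PP(\text{prime})=\exp(-n^{\gamma+o(1)})$.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{BBH}
Michiel van den Berg, Erwin Bolthausen, and Frank den Hollander.
Moderate deviations for the volume of the Wiener sausage.
\emph{Annals of Mathematics}, 153(2):355--406, 2001.

\bibitem{Bud}
Ryan Budney.
JSJ-decompositions of knot and link complements in $S^3$.
\emph{L'Enseignement Math\'ematique}, 52:319--359, 2006.

\bibitem{CCRS}
Jason Cantarella, Kyle Chapman, Philipp Reiter, and Clayton Shonkwiler.
Open and closed random walks with fixed edgelengths in $\R^d$.
arXiv:1806.00079, 2018.

\bibitem{CDSSU}
Jason Cantarella, Tetsuo Deguchi, Henrik Schumacher, Clayton Shonkwiler, and Erica Uehara.
Random knotting in very long off-lattice self-avoiding polygons.
arXiv:2601.04102, 2026.

\bibitem{CS}
Jason Cantarella and Henrik Schumacher.
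CoBarS: Fast reweighted sampling for polygon spaces in any dimension.
arXiv:2310.19134, 2023.

\bibitem{Diao}
Yuanan Diao.
The knotting of equilateral polygons in $\R^3$.
\emph{Journal of Knot Theory and Its Ramifications}, 4(2):189--196, 1995.

\bibitem{DPS}
Yuanan Diao, Nicholas Pippenger, and De Witt Sumners.
On random knots.
\emph{Journal of Knot Theory and Its Ramifications}, 3(3):419--429, 1994.

\bibitem{Kla}
Eric P. Klassen.
Representations of knot groups in $SU(2)$.
\emph{Transactions of the American Mathematical Society}, 326(2):795--828, 1991.

\bibitem{KM}
Peter Kronheimer and Tomasz Mrowka.
Knots, sutures, and excision.
\emph{Journal of Differential Geometry}, 84(2):301--364, 2010.

\bibitem{LeGall}
Jean-Fran\c{c}ois Le Gall.
Propri\'et\'es d'intersection des marches al\'eatoires. I.
\emph{Communications in Mathematical Physics}, 104(3):471--507, 1986.

\bibitem{Pip}
Nicholas Pippenger.
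Knots in random walks.
\emph{Discrete Applied Mathematics}, 25(3):273--278, 1989.

\bibitem{Sch49}
Horst Schubert.
Die eindeutige Zerlegbarkeit eines Knotens in Primknoten.
\emph{Sitzungsberichte der Heidelberger Akademie der Wissenschaften}, 1949(3):57--104, 1949.

\bibitem{Sch53}
Horst Schubert.
Knoten und Vollringe.
\emph{Acta Mathematica}, 90:131--286, 1953.

\bibitem{Serre}
Jean-Pierre Serre.
\emph{Trees}.
Springer-Verlag, Berlin, 1980.

\bibitem{SSW}
Christine E. Soteros, De Witt Sumners, and Stuart G. Whittington.
Entanglement complexity of graphs in $\mathbb Z^3$.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 111(1):75--91, 1992.

\bibitem{SW}
De Witt Sumners and Stuart G. Whittington.
Knots in self-avoiding walks.
\emph{Journal of Physics A}, 21(7):1689--1694, 1988.

\bibitem{Ver}
Roman Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, Cambridge, 2018.

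\bibitem{XTDW}
Anda Xiong, Alexander J. Taylor, Mark R. Dennis, and Stuart G. Whittington.
Knot probabilities in equilateral random polygons.
\emph{Journal of Physics A}, 54:405001, 2021.

\end{thebibliography}

\end{document}
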